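# One bit per query: learning a random perceptron from arbitrary inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query learning of a noiseless perceptron whose $d$ weights are drawn uniformly from a convex body, with $d\ge2$ fixed. The learner may ask only for the labels of inputs in a given pool. We show that every finite pool can be labeled correctly with probability $1-\gamma$ using on average at most $(1+\eta)H+C\gamma^{-(d-1)/2}$ queries. Here $H$ is the entropy of the labels, $\eta>0$ is arbitrary, and $C$ depends only on $d$ and $\eta$. Consequently, for every input distribution and almost every target, the prediction error after $n$ queries is at most $2^{-(1-o(1))n/d}$. When the prior has a local dimension at the target, the learner attains the best exponent possible even with arbitrary yes/no questions. The proof uses compactness and gives no explicit value for $C$.

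## 1 Introduction

A binary label carries at most one bit. A learner that may pose arbitrary yes/no questions can extract nearly that much from each answer, so its query complexity is governed by entropy [KMT93, YHC10]. A learner that must choose among the inputs it has been given has much less freedom. How much information does this restriction cost, and how much prediction accuracy?

Freund, Seung, Shamir and Tishby [FSST92] approached these questions through the query by committee algorithm of [SOS92]. They showed that a positive lower bound on its information gain makes the error decrease exponentially. For perceptrons with a uniform prior on a convex body, they obtained a bound of about $0.672$ bits per query, assuming that each input comes with an independent, uniformly distributed threshold. Later proofs of exponential decrease also restrict the input distribution [Fri09, BL13, Sha26], or let the learner construct its queries [HKLM20].

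For arbitrary inputs the known guarantees are weaker. Dasgupta [Das04] gave pools on which, in the worst case, every label must be requested. He also showed that always choosing the most informative input is optimal on average within a factor $O(\log(1/p_{\min}))$, where $p_{\min}$ is the least prior probability of a labeling. Gonen, Sabato and Shalev-Shwartz [GSS13] obtained a factor depending on the target's margin, relative to the best worst-case strategy, by stopping early and taking a majority vote. These comparisons do not say how large the optimum is. General results for a fixed or random target give $o(1/\epsilon)$ queries for error $\epsilon$ [BHV10, YHC11]. In planar point location the entropy bound can be reached to leading order, but with test lines chosen by the algorithm [AMMW07].

We show that for a random perceptron in fixed dimension, the restriction costs nothing to leading order. For every pool, the learner can collect nearly one bit per query, apart from an expected number of queries that does not depend on the pool. This determines the optimal rate of decrease of the prediction error, with no assumption on the input distribution.

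We use the concept class of [FSST92, section 4.1]:

$$f_w(x,t)=\begin{cases}1,& w\cdot x>t,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

The target $w$ has the uniform prior $\mathcal P$ on a convex body in $\mathbf R^d$, where $d\geq 2$. The vector $x$ may consist of any fixed features of the raw input. The learner may query any input it has seen, including one that it passed over earlier.

An input with $x\ne0$ defines a *hyperplane* in weight space, which we represent by an affine function $h$ with unit gradient $u_h$. Inputs with $x=0$ have known labels and are ignored. A pool of $m$ inputs divides the prior into at most $(m+1)^d$ *cells*, one for each labeling, and $H$ denotes the entropy of the target's cell.

Every version space $K$ is convex, and the posterior is the uniform distribution $P_K$ on it. If an input splits $K$ into fractions $\chi$ and $1-\chi$, its *balance* is $\min(\chi,1-\chi)$. Logarithms are to base 2, and sets of volume zero are disregarded when forming version spaces.

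Section 2 describes two obstacles to collecting a full bit per query. Section 3 gives the algorithm and derives its query complexity and prediction error from a bound on the information gain. Section 4 proves that bound, and section 5 lists open questions.

## 2 The high-low game and two difficult pools

In one dimension the cells are intervals, and the learner plays the high-low game with a restricted set of questions. An alphabetic code finds the target's cell with at most $H+2$ queries on average [GM59]. Two things can go wrong in higher dimensions.

First, a pool with large entropy need not contain a nearly bisecting input. Let the prior be uniform on a triangle. Take closely spaced lines parallel to the sides, keeping only those that cut off a corner with at most $4/9$ of the area. All cells are small, yet no balance exceeds $4/9$. We have to show that no pool can reproduce such a situation at a positive fraction of all steps.

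Second, certainty is expensive, as in the example of [Das04]. Let the prior be uniform on a ball. For small $\gamma$, take disjoint caps of angular radius of order $\sqrt\gamma$. We can choose $M\asymp\gamma^{-(d-1)/2}$ of them, each of probability $v$, with $2\gamma\le Mv=O(\gamma)$. Let the pool consist of the $M$ inputs that are positive on these caps.

A strategy that stops after $j$ negative answers errs with probability at least $(M-j)v$. To err with probability at most $\gamma$, it needs $j\ge M/2$ on average. All answers are negative with probability at least $1/2$, so it makes at least $M/4$ queries on average, although $H$ is bounded. An additive term of order $\gamma^{-(d-1)/2}$ is therefore unavoidable.

## 3 The look-ahead algorithm: information and prediction

Let $L$ be a set of hyperplanes. A *query tree* for $(K,L)$ is a finite binary tree whose internal nodes are labeled by members of $L$. A point drawn from $P_K$ follows the signs of these functions to a leaf. The tree is *$\eta$-efficient* if

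$$\text{entropy of the leaf}\;>\;(1-\eta)\times\text{expected number of queries}.$$

In section 4 we prove the following property (Theorem 3).

> **(G)** For each $\eta\in(0,1)$ there is an integer $q=q(d,\eta)$ such that, if no cell of a pool occupies more than $1/q$ of $K$, then the pool provides an $\eta$-efficient tree for $K$ of depth at most $q$.

The last few queries are handled with a fact about convex bodies. The *depth* of a point in $K$ is the least value of $P_K$ on a closed halfspace containing that point. Bárány and Larman [BL88] showed that for every convex body $K\subset\mathbf R^d$,

$$P_K(\text{depth}\le a)\le C_d\,a^{2/(d+1)},\tag{2}$$

where $C_d$ depends only on $d$. If every input has balance at most $a$, then all points of depth greater than $a$ agree with the majority of $K$ on every input. They therefore lie in a single cell.

Given $\gamma$, define $\alpha$ by $C_d\alpha^{2/(d+1)}=\gamma$. As in [GSS13], the algorithm ends with a vote.

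### Query with look-ahead

**Repeat the following, where $K$ is the current version space**

1. If the pool provides an $\eta$-efficient tree for $K$ of depth at most $q$, follow it to a leaf.
2. Otherwise, if some input has balance greater than $\alpha$, query an input of largest balance.
3. Otherwise, label every input by the majority of $K$ and stop.

Each repetition that does not stop eliminates a cell, so the algorithm terminates. Queries in step 1 are paid for by their information. Step 2 occurs only when one cell fills a substantial part of the version space, and this cannot happen often.

**Theorem 1** *For every finite pool and all $\eta,\gamma\in(0,1/2]$, query with look-ahead labels the whole pool correctly with probability at least $1-\gamma$ over the target. Its expected number of queries is at most*

$$\frac{H}{1-\eta}+C'_d\,q(d,\eta)^2\,\gamma^{-(d-1)/2}.\tag{3}$$

**Proof.** An error requires the target to have depth at most $\alpha$ in the final version space. By (2), this has probability at most $\gamma$.

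The answers are determined by the target's cell, so their entropy is at most $H$. By the chain rule and the definition of efficiency, step 1 makes at most $H/(1-\eta)$ queries on average.

Now consider the queries in step 2 whose balance lies in $(a/2,a]$. By (G) and (2), at each such query the largest cell occupies a fraction at least

$$p=\max\{1/q,\ 1-C_da^{2/(d+1)}\}$$

of the version space. Call the query *lucky* if that cell contains the target. This has conditional probability at least $p$.

From the first lucky query onward, the volume of the version space can fall by a factor of at most $1/p$. Each lucky query multiplies the volume by less than $1-a/2$. Hence there are at most $(2/a)\ln(1/p)$ lucky queries. The expected number of all queries in this range of balances is thus at most

$$\frac{2\ln(1/p)}{ap}\le\frac{2(1-p)}{ap^2}\le 2C_d\,q^2a^{-(d-1)/(d+1)}.$$

Summing over $a=1/2,1/4,\dots$ with $a>\alpha$ gives the second term of (3). ∎

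By Fano's inequality, every strategy with error probability at most $\gamma$ makes at least $H-1-\gamma d\log(m+1)$ queries on average. Taking $\gamma=(\log m)^{-1/d}$, we find that the optimal number of queries is $H+o(\log m)$, uniformly over all pools of size $m$. Section 2 shows that the exponent of $\gamma$ in (3) is also optimal.

We turn to prediction. Let the inputs be drawn independently from an arbitrary distribution $\mathcal D$. The information needed to specify the target to accuracy $\epsilon$ is

$$R_w(\epsilon)=-\log\mathcal P\{v:\ \mathcal D(f_v\ne f_w)\le\epsilon\}.$$

For each $n$, a learner produces a hypothesis from at most $n$ answers and any number of unlabeled inputs. Let $N(\epsilon)$ be the least $n$ from which on all its hypotheses have prediction error at most $\epsilon$.

**Theorem 2** *There is a learner, not depending on $\mathcal D$, with the following property. For every $\mathcal D$, almost every target $w$ and every $\tau\in(0,1)$, with probability one,*

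$$R_w(\epsilon^{1-\tau})-\tau\log\frac1\epsilon\ \le\ N(\epsilon)\ \le\ R_w(\epsilon^{1+\tau})+\tau\log\frac1\epsilon\tag{4}$$

*for all sufficiently small $\epsilon$. Its error after $n$ queries is at most $2^{-(1-o(1))n/d}$. The lower bound in (4) holds for every learner, even one that knows $\mathcal D$ and asks arbitrary yes/no questions.*

In particular, suppose that the local dimension $d_w=\lim_{\epsilon\to0}R_w(\epsilon)/\log(1/\epsilon)$ exists. Then $N(\epsilon)=(d_w+o(1))\log(1/\epsilon)$, and this is optimal.

**Proof.** Put $p=d+5$. In stage $j\ge2$, run query with look-ahead from the current version space on the first $m_j=2^{j^p}$ inputs. Use $\gamma=j^{-2}$ and $\eta=\eta_j\le1/2$, where $\eta_j\to0$ so slowly that $q(d,\eta_j)=O(j)$. The stage outputs a perceptron consistent with its proposed labels, if there is one. With a budget of $n$ queries, use the last stage $j\le n$ completed within the budget.

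Let $I_J$ be minus the logarithm of the prior probability of the target's cell on the first $m_J$ inputs. Each of the following statements fails with probability summable in $J$. By the Borel–Cantelli lemma, almost surely all of them hold for large $J$.

1. *The labels proposed in stage $J$ are correct.* This follows from Theorem 1.

2. *Every perceptron in the target's cell has error at most $\epsilon_J=CJ^p/m_J$.* Here $C$ depends on $d$. We use the bound $2(2m+1)^d2^{-\epsilon m/2}$ on the probability that some perceptron consistent with $m$ examples has error above $\epsilon$ [BEHW89].

3. *$I_J\le d\log(m_J+1)+2\log J$.* This follows by counting cells.

4. *$I_J\le R_w(J^{-2}m_J^{-1})+1$.* Among the hypotheses with error at most $J^{-2}m_J^{-1}$, the $m_J$ labels eliminate an expected fraction at most $J^{-2}$. They eliminate more than half with probability at most $2J^{-2}$.

5. *Through stage $J$, step 2 makes at most $J^{p-1}$ queries.* The expected number is $O(J^{d+2})$, and we apply Markov's inequality.

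6. *Through stage $J$, $\sum(1-\eta)n_T\le I_J+J^{p-1}$.* The sum is over the trees $T$ followed in step 1, where $n_T$ is the number of queries made in $T$ and $\eta$ is the parameter of its stage. To prove this, let $Z_T$ be the decrease in log volume during $T$, so that $\sum Z_T\le I_J$. Given the past, $(1-\eta)n_T-Z_T$ has negative mean. Its variance is $O(J^2)$, because $T$ has depth $O(J)$ and at most $2^{O(J)}$ leaves. The expected number of trees is $O(J^p)$. The conditionally centered sum therefore has variance $O(J^{p+2})$, and Chebyshev's inequality bounds the failure probability by $O(J^{4-p})$.

Since $\eta_j\to0$, statements 3, 5 and 6 show that the first $J$ stages use at most $I_J+o(\log m_J)$ queries. Given a small $\epsilon$, take the least $J$ with $\epsilon_J\le\epsilon$. Then $\log m_J\sim\log(1/\epsilon)$, and statements 1 and 2 give

$$N(\epsilon)\le I_J+o(\log(1/\epsilon)).$$

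Statement 4 now gives the upper bound in (4). Statement 3 gives $N(\epsilon)\le(d+o(1))\log(1/\epsilon)$, which is the claimed rate. Statements 2 and 3 also give $R_w(\epsilon)\le(d+o(1))\log(1/\epsilon)$.

The lower bound uses the counting argument of [KMT93]. Condition on the inputs and on the learner's randomness. Its $n$th hypothesis then takes at most $2^n$ values. For one such value, consider the targets on which it has error at most $\epsilon$ and for which $R_w(2\epsilon)>n+t$. These targets all lie within error $2\epsilon$ of any one of them, so they have probability at most $2^{-n-t}$. The union over all values has probability at most $2^{-t}$.

Take $\epsilon=2^{-i}$ and $t=3\log i$, and sum over $n\le(d+1)i$. By Borel–Cantelli and the bound on $R_w$, we have $N(2^{-i})\ge R_w(2^{1-i})-3\log i$ for all large $i$. Monotonicity in $\epsilon$ completes the proof. ∎

## 4 Lower bounds on the information gain

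To prove (G), we pass to the limit in which the hyperplanes cover every point of the version space. We first construct an efficient tree when some mixture of the hyperplanes has a density. We then show that a family with no efficient tree must be concentrated on a set of small volume. Finally, we show that a covering family cannot be concentrated in this way at a positive fraction of all steps.

### 4.1 Convex version spaces

Write $\omega_h(K)=\max_Kh-\min_Kh$ for the width of $K$ measured by $h$.

**Lemma 1** *Let $K$ be a convex body and $\omega=\omega_h(K)$.*

*(a) Under $P_K$, the density of $h$ is at most $d/\omega$. Hence $\omega_h(K')\ge P_K(K')\,\omega/d$ for every convex body $K'\subset K$.*

*(b) If $w$ has depth at least $2\beta$, $|h(w)|\le r$ and $\omega\ge2dr/\beta$, then $P_K(|h|\le r)\ge2\beta r/\omega$.*

*(c) Every nonzero affine function $g$ satisfies $P_K(|g|\le\epsilon\max_K|g|)\le4d\epsilon$.*

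**Proof.** For (a), join a section of $K$ to the points where $h$ is largest and smallest. The two cones have total volume $\omega/d$ times the area of the section.

For (b), part (a) shows that both sides of each level in $[-r,r]$ have probability at least $\beta$. The density is unimodal by the Brunn–Minkowski inequality, so at these levels it is at least $\beta/\omega$.

For (c), we may assume that $\epsilon<1/2$ and that the set is nonempty. The range of $g$ then has length at least $\frac12\max_K|g|$, and (a) applies. ∎

**Lemma 2** *For $\beta,\rho>0$ there is $Q=Q(d,\beta,\rho)$ such that every pair $(K,L)$ has a query tree, called a* round, *with the following properties. It makes at most $Q$ queries, each of balance greater than $\beta$. If the target has depth at least $2\beta$ in the final version space $K'$, then $\omega_h(K')\le\rho\,\omega_h(K)$ for every $h\in L$ passing through the target.*

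**Proof.** Rescale each $h\in L$ that meets $K$ to have width 1 on $K$. These functions lie in the unit ball of a $(d+1)$-dimensional space, with the supremum norm on $K$. Choose among them a $\kappa$-net, whose size is bounded in terms of $d$ and $\kappa$. As long as some member of the net has balance greater than $\beta$, query it.

Let $h(w)=0$, and let $g$ be a member of the net within $\kappa$ of $h$. In $K'$, one side of $g$ has probability at most $\beta$, say the side $g\ge0$. The halfspace $g\ge-\kappa$ contains $w$, so it has probability at least $2\beta$. Lemma 1(a) gives $\omega_g(K')\le d\kappa/\beta$. Thus $\omega_h(K')\le(d/\beta+2)\kappa$, which is at most $\rho$ for a suitable $\kappa$. ∎

By John's theorem, an affine change of coordinates places any convex body between the balls $B(0,1)$ and $B(0,d)$. We then call it *normalized*. A sequence of normalized bodies $K_j$, with nonempty finite sets $L_j$ of hyperplanes meeting a fixed ball, has a subsequence converging in the Hausdorff sense to a pair $(K,L)$ with $L$ compact.

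Leaf probabilities depend continuously on the body and the hyperplanes, and efficiency is a strict inequality. An efficient tree for the limit therefore gives efficient trees of the same shape for all sufficiently late terms. We refer to this as *stability*.

### 4.2 The information gain for families with a density

For a finite measure $\nu$ on hyperplanes, define a measure on weight space by

$$\lambda=\int\mathrm{area}_h\,d\nu(h),$$

where $\mathrm{area}_h$ is surface measure on $\{h=0\}$. The *density* of a measure at $z$ is the limit of its ratio to volume on the balls $B(z,r)$ as $r\to0$.

**Lemma 3** *Let $\nu$ be a finite measure on a compact set $L$ of hyperplanes. If $\lambda$ has positive density on a subset of $K$ of positive volume, then $(K,L)$ has an $\eta$-efficient tree for every $\eta\in(0,1)$.*

The directions of the hyperplanes may vary irregularly from point to point. We will show that their linear span is nevertheless Lipschitz on a set of positive volume, and that this supplies nearly bisecting queries. Step 3 adapts the Mickle–Radó density argument used in the proof of the Besicovitch–Federer projection theorem [Mat95, chapter 18].

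**Proof.** *Step 1: the normals at a point.* For a set $U$ of unit vectors, let $\lambda_U$ be the part of $\lambda$ contributed by hyperplanes with $u_h\in U$. Put

$$\nu_{z,r}(U)=r^{-1}\,\nu\{h:\ u_h\in U,\ |h(z)|\le r\}.$$

Comparing areas of sections of balls gives constants $c,C>0$ such that

$$c\,\lambda_U(B(z,r))\le r^d\,\nu_{z,r}(U)\le C\,\lambda_U(B(z,2r)).\tag{5}$$

Fix a countable base of open caps of the sphere. At almost every $z$, the measure $\lambda$ and all $\lambda_U$ with $U$ in this base have finite densities. For such $z$, remove from the sphere every basic cap of density zero, and call the remaining compact set $\Sigma(z)$. It is nonempty wherever $\lambda$ has positive density. By (5),

$$\nu_{z,r}(F)\to0\ \text{ as } r\to0,\quad\text{for every compact $F$ disjoint from }\Sigma(z).\tag{6}$$

Since $L$ is closed, each $u\in\Sigma(z)$ is the normal of a member of $L$ passing through $z$. Let $S(z)$ be the span of $\Sigma(z)$, and let $\Pi(z)$ be the orthogonal projection onto it. Define the affine subspace $Y(z)=z+S(z)^\perp$.

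By countable additivity, measurable selection and Lusin's theorem, we can choose a compact set $A\subset K$ of positive volume, an integer $k\ge1$, basic caps $U_1,\dots,U_k$ and constants $c_0,M_0>0$ as follows. Any $k$ vectors taken one from each closed cap $\bar U_i$ are independent. Moreover, at every $z\in A$:

- $\dim S(z)=k$;
- each $\lambda_{U_i}$ has density at least $c_0$;
- $\nu\{h:|h(z)|\le r\}\le M_0r$ for all $r>0$;
- there are vectors $u_i(z)\in\Sigma(z)\cap\bar U_i$, depending continuously on $z\in A$.

In particular, $\Pi$ is continuous on $A$. Steps 2–4 show that it is Lipschitz on a subset of positive volume. This is immediate if $k=d$, so in those steps we assume $k<d$.

*Step 2: a criterion for null sets.* Let $Z\subset A$ be measurable. Suppose that, for every $(d-k)$-plane $Y$, the set $\{z\in Z:Y(z)=Y\}$ is null in $Y$. We claim that $Z$ has volume zero.

Otherwise we may take $Z$ compact and of positive volume. Let $U_i(z,\tau)$ consist of the vectors in $U_i$ at distance at most $\tau$ from $S(z)$. By (5), (6) and Fatou's lemma,

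$$\liminf_{r\to0}\int_Z\prod_{i=1}^k\nu_{z,r}(U_i(z,\tau))\,dz\ \ge\ c_1>0,\tag{7}$$

where $c_1$ does not depend on $\tau>0$.

Given hyperplanes $h_1,\dots,h_k$ with $u_{h_i}\in U_i$, let $Y$ be their intersection. Let $Z_\tau$ be the compact set of $z\in Z$ for which every $u_{h_i}$ is within $\tau$ of $S(z)$. By Fubini's theorem, the integral in (7) is the $\nu^k$-integral over these tuples of

$$r^{-k}\,\mathrm{vol}\{z\in Z_\tau:\ |h_i(z)|\le r\text{ for all }i\}.$$

This expression is uniformly bounded. By compactness of $Z_\tau$, its upper limit as $r\to0$ is at most a constant times the $(d-k)$-volume of $Z_\tau\cap Y$. As $\tau\to0$, these sets decrease to $\{z\in Z:Y(z)=Y\}$, which is null. The reverse Fatou lemma and dominated convergence contradict (7).

*Step 3: few hyperplanes have any given tilt.* Let $\ell$ be a line with unit direction $e$, and let

$$A_\ell=\{z\in A\cap\ell:\ e\perp S(z)\}.$$

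This set is compact. For Borel sets $I\subset\ell$, define the countably subadditive function

$$\Psi(I)=\sup_{s>0}\ s^{-1}\,\nu\{h:\ 0<|u_h\cdot e|\le s,\ h\text{ crosses }\ell\text{ in }I\}.$$

We first show that $\Psi(A_\ell)=0$. The crossing points of the hyperplanes with $|u_h\cdot e|\ge1/j$ define a finite measure on $\ell$. By (6), it has density zero at every point of $A_\ell$, so it gives $A_\ell$ no mass. This holds for every $j$.

Next, if an interval $I$ has an endpoint in $A$, then $\Psi(I)\le M_0|I|$. Indeed, the hyperplanes counted for a given $s$ pass within $s|I|$ of that endpoint.

Let $z\in A_\ell$ be a density point of $A_\ell$ in $\ell$, and let $I$ be the open interval of radius $\rho$ around $z$. The components of $I\setminus A_\ell$ have total length $o(\rho)$, and each has an endpoint in $A_\ell$. Hence $\Psi(I)=o(\rho)$.

A hyperplane with $|h(z)|\le r$ and $s/2<|u_h\cdot e|\le s$ crosses $\ell$ at distance less than $2r/s$ from $z$. Therefore

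$$\nu_{z,r}\{u:\ s/2<|u\cdot e|\le s\}\to0\quad\text{as }r/s\to0,\tag{8}$$

uniformly in $s$.

Choose an orthonormal basis of $S^\perp$ as a Borel function of the subspace $S$. Consider the points $z\in A$ that fail to be density points as above for one of the basis directions of $S(z)^\perp$. By the density theorem on lines and Fubini's theorem, they satisfy the hypothesis of Step 2. Thus (8) holds for all these directions at almost every $z\in A$.

The distance from $u$ to $S(z)$ is within a factor $\sqrt d$ of its largest absolute coordinate in this basis. Summing (8) over boundedly many dyadic ranges, we obtain, for each fixed $c>0$,

$$\nu_{z,r}\{u:\ cs<\operatorname{dist}(u,S(z))<2s\}\to0\quad\text{as }r/s\to0.\tag{9}$$

*Step 4: the span is Lipschitz.* For $z\in A$, put

$$A(z,r,s)=\{z'\in A\cap B(z,r):\ s/4\le\|\Pi(z')-\Pi(z)\|\le s\}.$$

Let $z'$ belong to this set. Every vector of $\Sigma(z')$ is within $s$ of $S(z)$. Also, for some $i$, every vector of $\Sigma(z')\cap\bar U_i$ is at distance greater than $cs$ from $S(z)$, where $c>0$ depends only on the caps. Otherwise we could choose a uniformly independent basis of $S(z')$ within $cs$ of $S(z)$, which for small $c$ forces $\|\Pi(z')-\Pi(z)\|<s/4$.

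Let $U$ be the open set of directions in (9). By (6), applied at $z'$ to $\bar U_i\setminus U$, the lower density of $\lambda_U$ at $z'$ is at least $c_0$. It follows from (5) and (9) that, for almost every $z\in A$,

$$\mathrm{vol}\,A(z,r,s)\le c_0^{-1}\lambda_U(B(z,r))=o(r^d)\quad\text{as }r/s\to0.$$

Fix a small $\epsilon>0$, depending only on $d$. After shrinking $A$ to a compact subset of positive volume, there is $M$ such that

$$\mathrm{vol}\,A(z,r,s)\le\epsilon r^d\quad\text{whenever }z\in A\text{ and }s\ge Mr.\tag{10}$$

Let $z$ be a density point of $A$. Take $r$ so small that the intersection $A'$ of $A$ with the closed ball of radius $r$ around $z$ fills at least half of that ball. Let $s$ be the diameter of $\Pi(A')$.

Divide $\Pi(A')$ into pieces of diameter at most $s/4$, using a number of pieces bounded in terms of $d$. One piece has a preimage of volume at least $c_dr^d$, where $c_d>0$ depends only on $d$. For some $z'\in A'$, the point $\Pi(z')$ is at distance at least $s/2$ from a point of that piece. The preimage then lies in $A(z',3r,s)$.

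If $3^d\epsilon<c_d$, then (10) forces $s<3Mr$. This holds for all small $r$ at almost every $z\in A$. Restricting to a subset of small diameter on which the range of $r$ is uniform, we may assume that $\Pi$ is Lipschitz on $A$.

*Step 5: nearly bisecting queries.* By Lipschitz extension and Rademacher's theorem, almost every $w\in A$ is a density point at which $\Pi$ is differentiable along $A$. Fix such a $w$.

Let $V\subset K$ be any convex body containing $w$. Let $r$ be its largest width in the directions $u_1(w),\dots,u_k(w)$, attained at $u=u_i(w)$. We show that $L$ contains a hyperplane whose balance in $V$ tends to $1/2$ as $r\to0$, uniformly in $V$.

For $z\in V$, write $z-w=p+y$ with $p\in S(w)$ and $y\perp S(w)$. Then $|p|=O(r)$, and $y$ is bounded. Fix a large $T$. For each $|t|\le Tr$, there is a point $w'=w+tu+o(r)$ in $A$. The hyperplane through $w'$ with normal $u'=u_i(w')=u+o(1)$ belongs to $L$. Moreover,

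$$u'\cdot y=u'\cdot(\Pi(w')-\Pi(w))y=t\,u\cdot Dy+o(r),$$

where $D$ is the derivative of $\Pi$ at $w$ in direction $u$. Uniformly on $V$, therefore,

$$u'\cdot(z-w')=g_t(z)+o(r),\qquad g_t(z)=u\cdot(z-w)-t\,a(z).\tag{11}$$

Here $a(z)=1-u\cdot Dy$ is affine and satisfies $a(w)=1$. Let $C_w\ge1$ bound $|a|$ on $K$.

If $|t|\le r/(4C_w)$, then $\max_V|g_t|\ge r/4$. Otherwise $|g_t(w)|>r/(4C_w)$. In both cases, Lemma 1(c) shows that the error in (11) changes the fraction $\chi(t)=P_V(g_t>0)$ by only $o(1)$. The same lemma shows that $\chi(t)$ is continuous.

The functions $g_{Tr}$ and $g_{-Tr}$ have opposite signs wherever $|a|>1/T$. By Lemma 1(c), the remaining set has probability at most $4d/T$. The average of $\chi(Tr)$ and $\chi(-Tr)$ is thus within $4d/T$ of $1/2$. By continuity, some $|t|\le Tr$ attains this average. Since $T$ is arbitrary, the claim follows.

*Step 6: the tree.* Call a query *full* if its answer has entropy at least $1-\eta/2$. By Step 5, there are $r_0>0$ and a subset $A_0\subset A$ of positive outer volume with the following property. If $w\in A_0$, every version space containing $w$ and having widths at most $r_0$ in all directions $u_i(w)$ admits a full query.

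Begin with one round from Lemma 2. Choose $\rho$ so that $\rho\operatorname{diam}K\le r_0$. Using (2), choose $\beta$ so small that the targets of final depth less than $2\beta$ have volume below half the outer volume of $A_0$. After the round, ask full queries as long as they exist, up to $n$ of them.

A set of targets of probability at least $c>0$, independent of $n$, receives all $n$ full queries. If $F$ is the expected number of full queries, then $F\ge cn$. The tree has entropy at least $(1-\eta/2)F$ and makes at most $F+Q$ queries on average. It is $\eta$-efficient for large $n$. ∎

**Lemma 4** *For $\eta,\epsilon\in(0,1)$ there is $\delta_0=\delta_0(d,\eta,\epsilon)>0$ with the following property. If $(K,L)$ has no $\eta$-efficient tree and $0<\delta\le\delta_0$, then there is a set $E\subset K$ such that $P_K(E)\le\epsilon$ and*

$$P_K\big(\{|h|\le\delta\,\omega_h(K)\}\setminus E\big)\le\epsilon\delta\quad\text{for every }h\in L.\tag{12}$$

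**Proof.** Otherwise there are normalized counterexamples $(K_j,L_j)$ with $\delta_j\to0$. Starting from the empty set, repeatedly add to $E$ a slab that violates (12), until the union $E_j$ has probability greater than $\epsilon$. This uses at most $1/(\epsilon\delta_j)$ slabs. Give each of their hyperplanes mass $\delta_j$, obtaining a measure $\nu_j$ of total mass at most $1/\epsilon$.

Pass to a subsequence along which the bodies and the sets of chosen hyperplanes converge to $(K,L)$, and $\nu_j$ converges weakly to a measure $\nu$ on $L$. We may also assume that the indicators of $E_j$ converge weakly in $L^2$ to a function $g$. This function is nonnegative, nonzero and supported in $K$.

The indicator of $E_j$ is at most the sum of the indicators of the slabs $|h|\le2d\delta_j$ over the chosen hyperplanes. As measures, these sums converge weakly to $4d\lambda$. Hence $g\,dz\le4d\lambda$, and Lemma 3 gives an efficient tree for $(K,L)$. This contradicts stability. ∎

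### 4.3 The information gain for covering families

A set satisfying (12) is an analogue of a Nikodym set: it has small volume but contains nearly all of each slab. We rule out persistent behavior of this kind by an $L^2$ estimate of the type used by Córdoba [Cor77].

**Lemma 5** *If $L$ is a compact set of hyperplanes whose union contains $K$, then $(K,L)$ has an $\eta$-efficient tree for every $\eta\in(0,1)$.*

**Proof.** Suppose that it has none. Choose measurably a hyperplane $h_w\in L$ through each $w\in K$. Call a version space *blocked* if it has no $(\eta/2)$-efficient tree.

By (2), fix $\beta\in(0,1/4)$ such that depth less than $2\beta$ has probability at most $1/64$ in every convex body. Put $\epsilon_0=\beta^2/(64d^2)$. Lemma 4 gives $\delta\in(0,1)$ such that every blocked $V$ has a set $E(V)$ with parameters $\epsilon_0$ and $\delta$. We use rounds with parameters $\beta$ and $\rho=\delta/4$, each making at most $Q$ queries.

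*Step 1: blocked version spaces are frequent.* Starting from $K$, follow an $(\eta/2)$-efficient tree whenever one exists, and otherwise perform a round. Stop just before round number $b$, counting from zero, or after a fixed number of trees have been followed, whichever comes first.

The result is a finite query tree, and by assumption it is not $\eta$-efficient. If $F$ is its expected number of queries outside the rounds, then

$$(1-\eta/2)F\le(1-\eta)(F+bQ).$$

Thus $F\le2bQ/\eta$, whatever the limit on the number of trees. Remove that limit. Almost every target then passes through an infinite sequence of blocked version spaces $V_0,V_1,\dots$, at which the rounds begin. Entropy is at most the expected number of queries, so

$$\mathbf E\log\frac{\mathrm{vol}\,K}{\mathrm{vol}\,V_b}\le\frac{3bQ}{\eta}.\tag{13}$$

Call a round starting from $V$ *successful* if:

- the target has depth at least $2\beta$ at both its beginning and its end; and
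- $E(V)$ occupies at most half of every version space reached during the round.

The fraction occupied by $E(V)$ is a martingale. By Doob's inequality, each round fails with probability at most $2/64+2\epsilon_0\le1/16$.

*Step 2: a good starting point.* Let $J$ be an integer to be chosen later, and put $\Gamma=24Q/\eta$. We use the following maximal inequality. In a finite nonnegative sequence, the number of indices that begin an interval of average greater than $s$ is at most the sum of the sequence divided by $s$. To see this, cover those indices by disjoint intervals of that kind, chosen from left to right.

Apply this to the first $2J$ failure indicators, with $s=1/2$. Apply it also to the first $2J$ values of $\log(\mathrm{vol}\,V_i/\mathrm{vol}\,V_{i+1})$, with $s=\Gamma$. By the failure bound and (13), each application excludes at most $J/4$ indices on average.

There are therefore an index $b<J$, a value $V^*$ of $V_b$, and a set $G\subset V^*$ with $P_{V^*}(G)\ge1/2$, such that for all $w\in G$ and $1\le j\le J$:

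- at least half of the rounds $b,\dots,b+j-1$ are successful;
- $\mathrm{vol}\,V_{b+j}\ge2^{-\Gamma j}\,\mathrm{vol}\,V^*$.

In particular, every point of $G$ has depth at least $2\beta$ in $V^*$.

Change coordinates so that $V^*$ is normalized, and rescale the affine functions to have unit gradients again. All widths of $V^*$ now lie in $[2,2d]$. Define

$$\Delta(h,h')=\min_{\pm}\ \max_{V^*}|h\pm h'|.$$

Let $\nu$ be the distribution of $h_w$ for $w$ uniform on $G$.

*Step 3: the hyperplanes are well separated.* We claim that

$$\nu\{h':\Delta(h,h')\le r\}\le C\,r^{1+1/\Gamma}\quad\text{for all }h\in L\text{ and }r\ge2^{-J},\tag{14}$$

where $C$ depends only on $d$ and $\eta$.

Fix $h$ and $r$, and let $\mu$ be volume restricted to the slab $V^*\cap\{|h|\le r\}$. Consider a round starting from $V\subset V^*$, and write $\omega=\omega_h(V)$. Call its outcome *thin* if:

1. $r\le\delta\omega/2$ and $\mu(V)\ge2\beta r\,\mathrm{vol}(V)/\omega$;
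2. the round reaches a version space of $h$-width at most $\delta\omega/2$, and the first such space $V'$ is at most half occupied by $E(V)$.

The possible spaces $V'$ have disjoint interiors. Those that meet the slab lie in $\{|h|\le\delta\omega\}$. By (12), their total volume is at most $2\epsilon_0\delta\,\mathrm{vol}(V)$.

Each query of the round has balance greater than $\beta$, so Lemma 1(a) gives $\omega_h(V')\ge\beta\delta\omega/(2d)$. A second use of that lemma gives

$$\sum\mu(V')\le\sum\frac{2dr\,\mathrm{vol}(V')}{\omega_h(V')}\le\frac{8d^2\epsilon_0\,r\,\mathrm{vol}(V)}{\beta\omega}\le\frac{\mu(V)}{16}.$$

Under normalized $\mu$, each round is therefore thin with conditional probability at most $1/16$. The probability that at least half of $j$ given rounds are thin is at most $2^j16^{-j/2}=2^{-j}$.

Now let $w\in G$ satisfy $\Delta(h,h_w)\le r$. Then $w$ lies in the slab, and widths measured by $h$ and $h_w$ differ by at most $2r$. Put $\Lambda=12d/(\beta\delta)$.

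Every successful round for $w$ that starts with $\omega\ge\Lambda r$ is thin. Condition 1 follows from the choice of $\Lambda$ and Lemma 1(b). For condition 2, Lemma 2 bounds the final $h$-width by

$$\frac\delta4(\omega+2r)+2r\le\frac{\delta\omega}2,$$

and success supplies the required bound on $E(V)$.

Let $j$ be the largest integer with $(2/d)2^{-\Gamma j}\ge\Lambda r$. Since $r\ge2^{-J}$, we have $j\le J$. By Step 2 and Lemma 1(a), the first $j$ rounds from $V^*$ all start with $\omega\ge\Lambda r$. At least half of them are therefore thin. Hence

$$\nu\{h':\Delta(h,h')\le r\}\le\frac{2^{-j}\mu(V^*)}{\mathrm{vol}\,G}\le2dr\,2^{-j}.$$

This bound also holds trivially if $j\le0$. The choice of $j$ gives (14).

*Step 4: the contradiction.* For $2^{-J}\le\delta_1\le\beta/d$, define

$$\Phi(z)=\delta_1^{-1}\,\nu\{h:|h(z)|\le\delta_1\}.$$

By Lemma 1(b), the mean of $\Phi$ on $V^*$ is at least $\beta/d$.

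Suppose that two slabs of half-width $\delta_1$ meet in $V^*$ at angle $\theta\le\pi/2$. Their intersection there has volume $O(\delta_1^2/(\theta+\delta_1))$. Their hyperplanes satisfy $\Delta\le2\delta_1+2d\theta$. Consequently,

$$\int\Phi^2\,dP_{V^*}\le C\iint\frac{d\nu(h)\,d\nu(h')}{\Delta(h,h')+\delta_1}\le M.$$

The last inequality follows by summing (14) over dyadic distances. The constant $M$ depends only on $d$ and $\eta$, and not on $J$ or $\delta_1$.

We can now make the remaining choices. Take $\epsilon_1>0$ with $\epsilon_1+\sqrt{M\epsilon_1}<\beta/d$. Take $\delta_1\le\min\{\beta/d,\ \delta_0(d,\eta/2,\epsilon_1)\}$, and then $J\ge\log(1/\delta_1)$.

Since $V^*$ is blocked, Lemma 4 gives a set $E$ with parameters $\epsilon_1$ and $\delta_1$. By (12), the complement of $E$ contributes at most $\epsilon_1$ to the mean of $\Phi$. By Cauchy–Schwarz, $E$ contributes at most $\sqrt{M\epsilon_1}$. The mean is thus less than $\beta/d$, a contradiction. ∎

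**Theorem 3** *Property (G) holds for every convex body in $\mathbf R^d$ and every finite pool.*

**Proof.** Otherwise, for some $\eta$ and each integer $q\ge2$, there is a normalized body $K_q$ with a pool $L_q$ such that every cell has probability at most $1/q$, but no $\eta$-efficient tree has depth at most $q$. Discard the hyperplanes that miss $K_q$, and pass to a limit $(K,L)$.

The union of $L$ is closed. If it did not contain $K$, some ball inside $K$ would lie in a single cell of $L_q$ for all large $q$ in the subsequence. This is impossible, because the probabilities of the cells tend to zero. Lemma 5 therefore gives a finite $\eta$-efficient tree for $(K,L)$, and stability gives a contradiction. ∎

## 5 Summary and open questions

For a random perceptron in fixed dimension, the inputs in any pool are asymptotically as useful as arbitrary yes/no questions. At a fixed confidence level, labeling the pool costs at most its entropy times a factor arbitrarily close to one, plus a constant. For every input distribution and almost every target, the number of queries required for a given prediction error is determined by information alone, in the sense of (4).

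Our proof gives no explicit bound on the look-ahead depth $q(d,\eta)$, and so does not say when the asymptotic behavior begins. We do not know whether look-ahead is necessary, or whether always querying the most informative input already attains one bit per query. We have also relied on convex version spaces and noiseless labels. For noisy labels, the corresponding question is whether every input distribution permits learning at the capacity of the label channel.
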